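\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\bR{\mathbb R}
\def\bN{\mathbb N}
\def\bE{\mathbb E}
\def\mP{\mathcal P}
\def\mQ{\mathcal Q}
\def\ii{\mathrm i}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Convergence Rates of Prescribed and Adaptive Momentum Schemes:\\ An Integral Test for the Accelerated Forward-Backward Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
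The momentum parameters of the accelerated forward-backward algorithm (AFBA) may be prescribed in advance or revised during the run. We determine what either choice can achieve when the objective has quadratic growth with an unknown condition number $\kappa$. For a nonincreasing function $r$, let $I_r(\kappa)=\int_1^\kappa r(s)s^{-1/2}\,ds$. We prove that every first-order span method, deterministic or randomized, that guarantees the function value rate $e^{-r(\kappa)k}$ for all $\kappa$ must revise its coefficients at least $I_r(\kappa)/(4\pi)-1$ times in the worst case, even on quadratic problems. Conversely, if $r(\kappa)\le\kappa^{-1/2}$, then AFBA attains the exponent $r/16$ on all two-term convex problems with quadratic growth, using at most $I_r(\kappa)+1$ revisions. Hence the optimal order of the exponent costs $\Theta(\log\kappa)$ revisions, and a prescribed momentum scheme attains a multiple of $r$ if and only if $I_r(\infty)<\infty$. We also characterize, up to a constant factor, all iteration complexities of prescribed schemes. One such scheme combines a nearly optimal linear rate with an $o(1/k^2)$ rate on every convex problem and the optimal rate under every H\"olderian growth condition of order $p>2$. Finally, on quadratic problems we find the exact asymptotic number of revisions needed to retain any given fraction of the Chebyshev exponent. This shows that the constant $4\pi$ is sharp.
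\end{abstract}

\section{Introduction}
This paper concerns the choice of momentum parameters in fast algorithms for the two-term model
\begin{equation}\label{model}
\min_{x\in\bR^n}F(x),\qquad F:=f+g,
\end{equation}
in which $f$ is convex with an $L$-Lipschitz gradient and $g:\bR^n\to\bR\cup\{+\infty\}$ is proper, lower semicontinuous and convex. LASSO regression and the $\ell_1$-regularized support vector machine (SVM) are typical instances.

With the momentum of Nesterov \cite{Nes83}, the accelerated forward-backward algorithm (AFBA) has an $O(1/k^2)$ function value (FV) rate, as shown by Beck and Teboulle \cite{BT}. For a modified scheme, Chambolle and Dossal \cite{CD} obtained convergence of the iterates. Attouch and Peypouquet \cite{AP} then obtained an $o(1/k^2)$ FV rate and an $o(1/k)$ rate for the distance between consecutive iterates (DCI). Lin, Li and Zhang \cite{LLZ} extended these results to a generalized Nesterov (GN) scheme with three free parameters, so that the momentum can be suited to different scenarios. Their work raises the question of how many scenarios a single momentum sequence can serve, when no restriction at all is placed on its form.

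The basic scenarios are those of quadratic growth, with a condition number $\kappa$ that is usually unknown. The SVM model of \cite{LLZ} is of this kind. If $\kappa$ is known, then the optimal FV rate is $e^{-ck/\sqrt\kappa}$ \cite{NN,Nem}; see \cite{PS} for the exact rate of Nesterov's tuning. If it is not, Nesterov's scheme still converges linearly on strongly convex problems \cite{LSY}, but its asymptotic exponent is only of order $1/\kappa$ \cite{LFP}. Tuning the scheme to one target accuracy restores acceleration at that accuracy \cite{ADR}. To accelerate at all accuracies, one usually monitors the run and revises the restart period \cite{Nes13,FQ19,AKL,ACDLR}, much as in adaptive Chebyshev iteration \cite{HY}.

Another approach interleaves many restart periods. Fercoq and Qu \cite{FQ20} use a predetermined sequence of periods, similar to that of Luby, Sinclair and Zuckerman \cite{LSZ}. It loses a factor of order $\log\kappa+\log\log(1/\varepsilon)$ against the optimal complexity $\sqrt\kappa\log(1/\varepsilon)$. Roulet and d'Aspremont \cite{RdA} search a logarithmic grid. Adcock, Colbrook and Neyra-Nesterenko \cite{ACN} order such a search by summable priorities and keep the best point found, which gives the optimal dependence on $\varepsilon$ up to logarithmic factors in the unknown constants.

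The classical lower bounds do not tell whether these losses, or the revisions that avoid them, are necessary. Arjevani and Shamir \cite{AS} studied methods with prescheduled coefficients, and stated a barrier of order $\kappa\log(1/\varepsilon)$ when only $L$ is known. Theorem~\ref{main}$(iii)$ shows that this cannot be read as a bound on the order of the iteration count for all time-varying schemes.

In this work, we determine the whole trade-off between speed and adaptivity. Up to constant factors, the number of revisions that is necessary and sufficient for the FV rate $e^{-r(\kappa)k}$ is
\begin{equation}\label{Ir}
I_r(\kappa):=\int_1^\kappa\frac{r(s)}{\sqrt s}\,ds,
\end{equation}
and no revision is needed exactly when this integral stays bounded. For large $\kappa$, this gives the following orders.
\begin{center}
\renewcommand\arraystretch{1.25}
\begin{tabular}{|l|l|}
\hline
Exponent $r(\kappa)$ & Revisions, necessary and sufficient\\ \hline
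$1/\sqrt\kappa$ & $\log\kappa$\\
$1/(\sqrt\kappa\,\log\kappa)$ & $\log\log\kappa$\\
$1/(\sqrt\kappa\,\log\kappa\,\log\log\kappa)$ & $\log\log\log\kappa$\\
$1/(\sqrt\kappa\,\log\kappa\,(\log\log\kappa)^2)$ & none\\ \hline
\end{tabular}
\end{center}
The lower bounds hold on quadratic problems, for randomized span methods with arbitrary step sizes and memory. The upper bounds hold for model \eqref{model} and are attained by AFBA with a fixed step size and momentum in $[0,1)$. We further characterize the complexities of prescribed schemes jointly in $\kappa$ and $\varepsilon$, and we compute the exact trade-off on quadratic problems for exponents proportional to $1/\sqrt\kappa$.

Our constructions build on the interleaving of restarts in \cite{FQ20,ACN} and on decay tests like those in \cite{Nes13,FQ19}. The reduction to polynomials is classical \cite{Nem,AS}. Lemma~\ref{poly} is a standard type of estimate from potential theory \cite{ST}, akin to the logarithmic integrals of Ingham \cite{Ing} and Bode \cite{Bode}. The contributions here are the lower bound on revisions, the schemes that match it for every $r$, the characterization of prescribed schemes, and the exact constants.

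The remainder of the paper has five sections. Section~\ref{sec2} describes AFBA and defines revisions. Section~\ref{sec3} states and proves the main theorem. Section~\ref{sec4} treats prescribed momentum schemes and applies the results to the SVM model. Section~\ref{sec5} gives the exact number of revisions on quadratic problems, and Section~\ref{sec6} concludes.

\section{Accelerated forward-backward algorithm}\label{sec2}
We first fix the notation for AFBA and then place it in a wider class of methods. We write $\bN_0$ and $\bN_+$ for the nonnegative and the positive integers. The set $X^*$ of minimizers of $F$ is assumed to be nonempty, and the constant $L$ is assumed to be known. After dividing $F$ by $L$, we may take $L=1$ and put
\[
Ty:=\prox_g(y-\nabla f(y)),\qquad \eta(x):=F(x)-\min F.
\]
Given $x^{-1}=x^0$ with $F(x^0)<\infty$, AFBA is the iteration
\begin{equation}\label{afba}
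y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=Ty^k,\qquad k\in\bN_0.
\end{equation}
We write $\eta_k:=\eta(x^k)$. The GN scheme of \cite{LLZ} is
\begin{equation}\label{gn}
\theta_k=\frac{t_{k-1}-1}{t_k},\qquad t_k=ak^\omega+b,\qquad \omega\in(0,1],\ a>0.
\end{equation}
Lemma 2.3 of \cite{BT} can be written as
\begin{equation}\label{bt}
F(Ty)+\tfrac12\|x-Ty\|^2\le F(x)+\tfrac12\|x-y\|^2\qquad\text{for all }x,y\in\bR^n.
\end{equation}

\begin{definition}
For $\kappa\ge1$, the class $\mP_\kappa$ consists of the problems $(f,g,x^0)$, in any dimension, such that
\[
\dist(x,X^*)^2\le2\kappa\,\eta(x)\qquad\text{whenever }F(x)\le F(x^0).
\]
The subclass $\mQ_\kappa$ consists of the problems in which $g=0$ and $f$ is a quadratic function whose Hessian has its spectrum in $[1/\kappa,1]$.
\end{definition}

\begin{definition}
A \emph{plan} is a pair of infinite real triangular arrays $(c_{k,j})$ and $(c'_{k,j})$. Its step $k+1$ computes
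\begin{equation}\label{plan}
y^k=x^0-\sum_{j<k}c_{k,j}d^j,\qquad d^k=y^k-Ty^k,\qquad x^{k+1}=x^0-\sum_{j\le k}c'_{k,j}d^j.
\end{equation}
A \emph{span method}, or simply a \emph{method}, consists of an initial plan and a rule. Whenever a vector has been computed, the rule may inspect the values of $F$ at all points generated so far and all inner products of the residuals $d^j$ generated so far. It may then replace the coefficients that have not yet been used. Each replacement counts as one \emph{revision}. The initial plan and the rule may depend measurably on a random seed. They have no other information about the problem or its dimension.
\end{definition}

Inspections are free, and only revisions are counted. AFBA with a \emph{prescribed} momentum scheme, that is, with one sequence $\{\theta_k\}$ for all problems, makes no revision. An adaptive restart scheme makes one whenever a test changes its future restart times. The conjugate gradient method makes one at each step.

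Let $R_\mP(\kappa)$ be the supremum over $\mP_\kappa$ of the expected number of revisions in an infinite run. We say that a method has \emph{exponent $r$ on $\mP$} if, for every $\kappa\ge1$, there is a finite $C(\kappa)$ such that
\begin{equation}\label{exponent}
\bE\,\eta_k\le C(\kappa)e^{-r(\kappa)k}\eta_0\qquad\text{for all }k\in\bN_0\text{ and all problems in }\mP_\kappa.
\end{equation}
The quantity $R_\mQ(\kappa)$ and exponents on $\mQ$ are defined in the same way. The growth of $C(\kappa)$ is unrestricted.

\section{Convergence rate analysis}\label{sec3}
This section relates the exponent of a method to the number of its revisions. The main theorem is as follows.

\begin{theorem}\label{main}
Let $r:[1,\infty)\to(0,\infty)$ be nonincreasing, and let $I_r$ be given by \eqref{Ir}.
\begin{itemize}
\item[$(i)$] Every method with exponent $r$ on $\mQ$ satisfies
\[
R_\mQ(\kappa)\ge\frac{I_r(\kappa)}{4\pi}-1\qquad\text{for all }\kappa\ge1.
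\]
\item[$(ii)$] Suppose that $r(\kappa)\le\kappa^{-1/2}$ for all $\kappa$. Then there is a deterministic method of the form \eqref{afba}, with $\theta_k\in[0,1)$, such that for all $\kappa\ge1$,
\[
R_\mP(\kappa)\le I_r(\kappa)+1\qquad\text{and}\qquad\eta_k\le C\kappa^{12}e^{-r(\kappa)k/16}\eta_0\ \text{ on }\mP_\kappa,
\]
where $C$ is an absolute constant.
\item[$(iii)$] A prescribed momentum scheme with exponent $cr$ on $\mP$, for some $c>0$, exists if and only if $I_r(\infty)<\infty$. In that case one can take $\theta_k\in[0,1)$, $C(\kappa)=e$ and $c=1/(8r(1)+8I_r(\infty))$.
\end{itemize}
\end{theorem}

The hypothesis in Item $(ii)$ costs only a constant factor, since every attainable exponent is $O(\kappa^{-1/2})$; see the comment after Lemma~\ref{serve}. The proof of the theorem is given once the tools for both directions are in place. We start with the lower bound, for which it is convenient to write a condition number as $1+v^2$ and to put
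\[
\lambda(v):=\frac1{1+v^2},\qquad v\ge0.
\]

\begin{lemma}\label{poly}
Let $p$ be a polynomial of degree at most $k$ with $p(0)=1$. Then for every $V>0$,
\begin{equation}\label{polyineq}
\int_0^V\log\frac1{|p(\lambda(v))|^2}\,\frac{dv}{\sqrt{1-v^2/V^2}}\le2\pi k.
\end{equation}
\end{lemma}
\begin{proof}
The polynomial is a product of at most $k$ factors $1-\lambda/z$ with $z\in\mathbb C\setminus\{0\}$, and
\begin{equation}\label{factor}
1-\frac{\lambda(v)}z=\frac{v^2-\zeta^2}{v^2+1},\qquad\text{where }\zeta^2=\frac1z-1.
\end{equation}
Define the even function $U(\zeta):=\frac1\pi\int_0^\pi\log|V\cos t-\zeta|\,dt$. Write $\zeta=\frac V2(\xi+\xi^{-1})$ with $|\xi|\ge1$. Then
\[
|V\cos t-\zeta|=\tfrac V2|\xi|\,|1-e^{\ii t}/\xi|\,|1-e^{-\ii t}/\xi|,
\]
so Jensen's formula gives $U(\zeta)=\log(V|\xi|/2)\ge\log(V/2)$. For $\zeta=\ii$, we have $\log|\xi|=\arsinh(1/V)$. By the substitution $v=V\cos t$, the factor \eqref{factor} contributes
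\[
2\pi V\big(U(\ii)-U(\zeta)\big)\le2\pi V\arsinh(1/V)\le2\pi
\]
to the integral in \eqref{polyineq}.
\end{proof}

We next derive an asymptotic form of this inequality. Fix $r$. Let $\{p_k\}_{k\in\bN_0}$ be real polynomials with $\deg p_k\le k$ and $p_k(0)=1$. We say that this sequence \emph{serves} a number $w>0$ if
\begin{equation}\label{servedef}
\sum_{k=0}^\infty\frac{e^{r(1+w^2)k}}{(k+1)^2}\int_{\lambda(w)}^1p_k(\lambda)^2\,d\lambda<\infty.
\end{equation}
For a finite set $W\subset(0,\infty)$ with maximum $V$, and for $v\in[0,V]$, let $\lceil v\rceil_W$ be the least element of $W$ that is at least $v$. We call $W$ \emph{admissible} if
\begin{equation}\label{adm}
\int_0^V\frac{r(1+\lceil v\rceil_W^2)}{\sqrt{1-v^2/V^2}}\,dv\le2\pi.
\end{equation}

\begin{lemma}\label{serve}
If one sequence $\{p_k\}$ serves every element of $W$, then $W$ is admissible.
\end{lemma}
\begin{proof}
Put $\psi_k(v):=-\frac1k\log p_k(\lambda(v))^2$ for $k\in\bN_+$. By \eqref{servedef}, the $L^2$ norm of $p_k$ on $[\lambda(V),1]$ is $O(k)$. The orthonormal Legendre polynomials of this interval, of degree at most $k$, are bounded on it by $O(\sqrt k)$. Expanding $p_k$ in them and using the Cauchy--Schwarz inequality, we get $|p_k|=O(k^2)$ uniformly on the interval. Hence the functions $\psi_k$ have a common lower bound on $[0,V]$.

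Let $w\in W$. By \eqref{servedef} and Tonelli's theorem, the sequence $(k+1)^{-2}e^{r(1+w^2)k}p_k(\lambda(v))^2$ is bounded for almost every $v\in[0,w]$. Therefore $\liminf_k\psi_k(v)\ge r(1+\lceil v\rceil_W^2)$ for almost every $v\in[0,V]$. Fatou's lemma and Lemma~\ref{poly} now give \eqref{adm}.
\end{proof}

For $W=\{w\}$, admissibility means $r(1+w^2)\le4/w$, which is the classical lower bound. The extra information for larger sets is that all their elements draw on the same budget $2\pi$.

To apply this to a method that revises its plan, we reveal smaller and smaller eigenvalues one stage at a time. Each stage stays hidden until the method has settled on a plan for the preceding one.

\begin{proposition}\label{adversary}
Suppose that a method has exponent $r$ on $\mQ$ and that $R_\mQ(\kappa)<\infty$. Let $0<w_1<\dots<w_m\le\sqrt{\kappa-1}$. Then this list can be cut into at most $R_\mQ(\kappa)+1$ admissible sets of consecutive elements.
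\end{proposition}
\begin{proof}
We first extend the method to measures. To a measure $\sigma=\sum_ib_i^2\delta_{\lambda_i}$ with finite support in $(0,1]$, associate the problem
\[
f(x)=\tfrac12\langle Ax,x\rangle-\langle b,x\rangle,\qquad A=\diag(\lambda_i),\qquad g=0,\qquad x^0=0.
\]
Here $d^k=Ay^k-b$. By \eqref{plan}, every vector computed in the first $k$ steps is a polynomial in $A$ of degree less than $k$, applied to $b$. Moreover, $x^k-x^*=p_k(A)(x^0-x^*)$, where $x^*=A^{-1}b$, $\deg p_k\le k$ and $p_k(0)=1$. All these polynomials depend only on the coefficients used, and
\begin{equation}\label{etameasure}
\eta_k=\frac12\int p_k(\lambda)^2\lambda^{-1}\,d\sigma(\lambda).
\end{equation}
By induction, the observations, plans and revisions of the first $k$ steps are determined by the seed and the moments $\int\lambda^j\,d\sigma$ with $0\le j\le2k$.

Now let $\sigma$ be any finite positive measure on $[1/\kappa',1]$, where $\kappa'\le\kappa$. By Carath\'eodory's theorem, for each $k$ there is a finitely supported positive measure on the same interval with the same moments of orders $-1,\dots,2k$. These measures consistently define the run of the method on $\sigma$. That run satisfies \eqref{exponent} with $\kappa'$ in place of $\kappa$, where $\eta_k$ is given by \eqref{etameasure}. By monotone convergence, its expected number of revisions is at most $R_\mQ(\kappa)$.

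Fix $\epsilon\in(0,1)$. We construct integers $k_1<\dots<k_m$ and measures $\sigma_1,\dots,\sigma_m$, where $\sigma_l$ is supported on $[\lambda(w_l),1]$ and dominates a positive multiple of the Lebesgue measure $\mu_l$ of this interval. Let $\sigma_1:=\mu_1$. The run on $\sigma_l$ almost surely makes finitely many revisions. We may therefore choose $k_l$, larger than its predecessors, so that this run makes a revision after step $k_l$ with probability at most $\epsilon/m$.

If $l<m$, note that $(P,Q)\mapsto\int PQ\,d\sigma_l$ is an inner product on the polynomials of degree at most $2k_l$. Hence there is a polynomial $K$ with $\int PK\,d\sigma_l=\int P\,d\mu_{l+1}$ for all such $P$. Choose $\tau>0$ with $\tau|K|\le1$ on $[0,1]$, and set
\[
\sigma_{l+1}:=(1-\tau K)\sigma_l+\tau\mu_{l+1}.
\]
This measure has the required properties, and its moments of orders $0,\dots,2k_l$ equal those of $\sigma_l$.

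Run the method on all these measures with the same seed. The runs on $\sigma_l$ and $\sigma_m$ agree through step $k_l$. By \eqref{exponent} and \eqref{etameasure}, the series \eqref{servedef} for the run on $\sigma_l$, with $w=w_l$, has finite expectation. Thus there is an event of probability at least $1-\epsilon$ on which, for every $l$, the run on $\sigma_l$ serves $w_l$ and makes no revision after step $k_l$.

On this event, cut the list between $w_l$ and $w_{l+1}$ whenever the run on $\sigma_m$ makes a revision during steps $k_l+1,\dots,k_{l+1}$. Where there is no cut, the runs on $\sigma_l$ and $\sigma_{l+1}$ agree through step $k_l$ and make no later revision, so they have the same polynomials. By Lemma~\ref{serve}, each piece is admissible.

Let $m^*$ be the least possible number of admissible pieces. We have shown that the run on $\sigma_m$ makes at least $m^*-1$ revisions with probability at least $1-\epsilon$. Hence $(1-\epsilon)(m^*-1)\le R_\mQ(\kappa)$, and we let $\epsilon\to0$.
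\end{proof}

We turn to the upper bounds. For $i\in\bN_0$, a \emph{block of level $i$} consists of $2^{i+2}$ consecutive steps of \eqref{afba} with momentum parameters
\[
\max\Big\{0,\frac{l-1}{l+2}\Big\},\qquad l=0,1,\dots,2^{i+2}-1.
\]
This is one plain step followed by the GN scheme \eqref{gn} with $\omega=1$, $a=\frac12$ and $b=1$. Since its first parameter is zero, a block depends on the past only through its starting point. The following estimates are standard.

\begin{lemma}\label{block}
Let a block of level $i$ start at $u$ and end at $u^+$, where $F(u)\le F(x^0)$.
\begin{itemize}
\item[$(i)$] If $x'\mapsto x$ is a step of the block and $x^*\in X^*$, then $\eta(x)+\frac12\|x-x'\|^2\le\eta(u)$ and $\|x-x^*\|\le\|u-x^*\|$.
\item[$(ii)$] $\eta(u^+)\le\frac18\,4^{-i}\dist(u,X^*)^2$. In particular, $\eta(u^+)\le e^{-1}\eta(u)$ on $\mP_{4^i}$.
\item[$(iii)$] On $\mP_\kappa$, the first decrement $\Delta(u):=F(u)-F(Tu)$ satisfies $\frac1{4\kappa}\eta(u)\le\Delta(u)\le\eta(u)$.
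\end{itemize}
\end{lemma}
\begin{proof}
Within this proof, number the iterates so that the block starts at index $0$. Taking $x=x^l$ and $y=y^l$ in \eqref{bt} gives
\[
\eta_{l+1}+\tfrac12\|x^{l+1}-x^l\|^2\le\eta_l+\tfrac12\theta_l^2\|x^l-x^{l-1}\|^2.
\]
As $\theta_0=0$ and $0\le\theta_l<1$, the first claim of Item $(i)$ follows.

Let $t_l:=1+l/2$ and $z^l:=t_ly^l+(1-t_l)x^l$. Then $z^0=u$ and $z^{l+1}=t_lx^{l+1}+(1-t_l)x^l$. Taking $x=(1-1/t_l)x^l+x^*/t_l$ in \eqref{bt} and using convexity, we get
\[
2t_l^2\eta_{l+1}+\|z^{l+1}-x^*\|^2\le2t_l(t_l-1)\eta_l+\|z^l-x^*\|^2.
\]
Since $t_0=1$ and $t_l(t_l-1)\le t_{l-1}^2$, the left-hand side is at most $\|u-x^*\|^2$. The choice $l=2^{i+2}-1$ gives Item $(ii)$. The point $x^{l+1}$ is a convex combination of $x^l$ and $z^{l+1}$, so induction gives the second claim of Item $(i)$.

Finally, let $x^*$ be the minimizer nearest to $u$. Inequality \eqref{bt} with $y=u$ and $x=u+t(x^*-u)$, $t\in[0,1]$, gives $\Delta(u)\ge(t-\kappa t^2)\eta(u)$. Taking $t=1/(2\kappa)$ proves the lower bound in Item $(iii)$. The upper bound is immediate.
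\end{proof}

Blocks of different levels will be interleaved in the order of their due dates. Let $D:\bN_0\times\bN_+\to(0,\infty]$ be nondecreasing in its second argument, and suppose that
\begin{equation}\label{load}
\sum_{(i,j):\,D(i,j)\le t}2^i\le Mt\qquad\text{for all }t>0.
\end{equation}
List the pairs with $D(i,j)<\infty$ in nondecreasing order of $D$, breaking ties lexicographically, and run one block of level $i$ for each pair $(i,j)$. If the list is finite, continue with blocks of level $0$. This defines a prescribed sequence in $[0,1)$, which we call the \emph{scheme generated by $D$}.

\begin{lemma}\label{schedule}
In the scheme generated by $D$, the block $(i,j)$ ends within $4MD(i,j)$ steps. On $\mP_{4^i}$, we have $\eta_k\le e^{-j}\eta_0$ for all $k\ge4MD(i,j)$.
\end{lemma}
\begin{proof}
By \eqref{load}, the blocks with due date at most $D(i,j)$ have total length at most $4MD(i,j)$. They include $j$ blocks of level $i$. Each of these divides $\eta$ by at least $e$, by Lemma~\ref{block}$(ii)$. By Lemma~\ref{block}$(i)$, no iterate has a larger value than the starting point of its block.
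\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We first prove Item $(i)$. We may assume that $\kappa>1$ and $R_\mQ(\kappa)<\infty$. Take $0=w_0<w_1<\dots<w_m=\sqrt{\kappa-1}$. By \eqref{adm}, an admissible set $W$ of consecutive elements satisfies
\[
\sum_{w_l\in W}r(1+w_l^2)(w_l-w_{l-1})\le2\pi.
\]
We add these inequalities over the pieces given by Proposition~\ref{adversary} and let the mesh tend to zero. With the substitution $s=1+v^2$, this yields
\[
I_r(\kappa)\le2\int_0^{\sqrt{\kappa-1}}r(1+v^2)\,dv\le4\pi\big(R_\mQ(\kappa)+1\big).
\]

For the other two items, put $r_i:=r(4^{i-1})$ and $a_i:=2^{i-1}r_i$ for $i\in\bN_+$. For $i\ge2$, monotonicity gives $a_i\le I_r(4^{i-1})-I_r(4^{i-2})$. Hence
\begin{equation}\label{asum}
a_1+\dots+a_i\le r(1)+I_r(4^{i-1}).
\end{equation}
For $G\subset\bN_+$, let $D_G(i,j):=j/r_i$ if $i\in G$, and $D_G(i,j):=\infty$ otherwise. Then \eqref{load} holds for $D_G$ with $M=2\sum_{i\in G}a_i$.

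We next prove Item $(iii)$. Necessity follows from Item $(i)$, applied to $cr$, with $R_\mQ=0$. If $I_r(\infty)<\infty$, use the scheme generated by $D_{\bN_+}$, for which we may take $M=2r(1)+2I_r(\infty)$. When $4^{i-1}\le\kappa<4^i$, Lemma~\ref{schedule} gives $\eta_k\le e^{1-r_ik/(4M)}\eta_0$ on $\mP_\kappa$. Since $r_i\ge r(\kappa)$, this is the asserted bound.

It remains to prove Item $(ii)$, in which $a_i\le1$ for all $i$. Split $\bN_+$ into consecutive groups $G_0,G_1,\dots$, closing each group as soon as the sum of its $a_i$ reaches $1$. If this never happens for some group, that group is infinite and is the last one. Every group has sum at most $2$, so \eqref{load} holds for each $D_{G_s}$ with $M=4$. For a finite group, put $i_s:=\max G_s$ and $\rho_s:=r_{i_s}$.

The method runs in stages $s=0,1,\dots$, and stage $s$ follows the scheme generated by $D_{G_s}$. If $G_s$ is infinite, the stage never ends. Otherwise, let $u_0$ be its starting point, and let $u_j$ be the end of its block $(i_s,j)$. At the first $j$ for which the test
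\begin{equation}\label{test}
\Delta(u_j)\le4^{i_s+1}e^{-j}\Delta(u_0)
\end{equation}
fails, stage $s+1$ starts from $u_j$. The point $Tu_j$ is the next iterate whether or not the test fails. Hence the test needs no extra step, and each change of stage is one revision.

Consider a problem in $\mP_\kappa$, and define $i$ and $S$ by $4^{i-1}\le\kappa<4^i$ and $i\in G_S$. If $G_S$ is finite, then $\kappa\le4^{i_S}$, and Lemma~\ref{block} shows that in stage $S$,
\[
\Delta(u_j)\le\eta(u_j)\le e^{-j}\eta(u_0)\le4\kappa e^{-j}\Delta(u_0).
\]
So stage $S$ is never left. By \eqref{asum}, the number of revisions is at most $S\le a_1+\dots+a_i\le1+I_r(\kappa)$. By Lemma~\ref{schedule}, the first $n$ steps of stage $S$ multiply $\eta$ by at most $e^{1-r_in/16}$.

Now consider the first $n$ steps of a stage $s<S$. They contain at least $\lfloor\rho_sn/16\rfloor$ complete blocks of level $i_s$, and at most the last of the corresponding tests has failed. Put $j:=\lfloor\rho_sn/16\rfloor-1$. If $j\ge1$, then \eqref{test}, Lemma~\ref{block}$(iii)$ and $4^{i_s}\le\kappa$ give $\eta(u_j)\le16\kappa^2e^{-j}\eta(u_0)$. Also, $\eta$ never exceeds $\eta(u_0)$ during the stage. With $B:=16e^2\kappa^2$, these $n$ steps therefore multiply $\eta$ by at most
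\[
\min\big\{1,Be^{-\rho_sn/16}\big\}\le B^{r_i/\rho_s}e^{-r_in/16}.
\]
Here we used $r_i\le\rho_s$, and the minimum equals $1$ when $j\le0$.

Finally, if $s+3<S$, then $1\le\sum_{l\in G_{s+1}}a_l\le2^{i_{s+1}}\rho_s$, and consequently
\[
\rho_{s+3}\le2^{1-i_{s+3}}\le2^{-1-i_{s+1}}\le\rho_s/2.
\]
Since $\rho_s$ is nonincreasing and at least $r_i$ for $s<S$, it follows that $\sum_{s<S}r_i/\rho_s\le6$. Multiplying the estimates for all stages gives $\eta_k\le eB^6e^{-r_ik/16}\eta_0$, which proves Item $(ii)$.
\end{proof}

We end the section with two facts about the schemes \eqref{gn} and their relatives. The first is an exact conservation law. The second, observed for FISTA in \cite{LFP}, explains why the schemes constructed above return to small momentum infinitely often.

\begin{proposition}\label{conservation}
Consider AFBA with a prescribed momentum scheme.
\begin{itemize}
\item[$(i)$] Let $\eta_k(v)$ be its error on the problem $f(x)=\frac12\lambda(v)x^2$, $g=0$, $x^0=1$. If all $\theta_k$ are nonnegative, then
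\[
\int_0^\infty\log\frac{\eta_0(v)}{\eta_k(v)}\,dv=2\pi k\qquad\text{for all }k\in\bN_0.
\]
\item[$(ii)$] If $\theta_k\to1$ and the scheme has exponent $r$ on $\mQ$, then $r(\kappa)\le-\log(1-1/\kappa)$ for all $\kappa>1$.
\end{itemize}
\end{proposition}
\begin{proof}
On this problem, $x^k=p_k(\lambda(v))$, where $p_0=1$, $p_1=1-\lambda$ and
\[
p_{k+1}=(1-\lambda)\big((1+\theta_k)p_k-\theta_kp_{k-1}\big).
\]
In Item $(i)$, $p_k$ has degree exactly $k$. Write $p_k(1-s^2)=s^kP_k(s)$. The ratios $q_k:=P_k/P_{k-1}$ satisfy $q_1=s$ and $q_{k+1}=(1+\theta_k)s-\theta_k/q_k$. By induction, $\operatorname{Im}q_k>0$ if $\operatorname{Im}s>0$, and $q_k\ge1$ if $s\ge1$. Every complex $\lambda\notin(0,1]$ equals $1-s^2$ for one of these values of $s$. Thus all zeros of $p_k$ lie in $(0,1]$, and every $\zeta$ in \eqref{factor} is real. Item $(i)$ now follows from the elementary integrals
\[
\int_0^\infty\log(1+v^{-2})\,dv=\pi,\qquad\int_0^\infty\log|1-\zeta^2v^{-2}|\,dv=0\quad(\zeta\in\bR).
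\]

For Item $(ii)$, choose $K$ with $\theta_k\ne0$ for all $k\ge K$, and let $\lambda\in(1/\kappa,1)$ satisfy $p_K(\lambda)\ne0$. The matrices that map $(p_k,p_{k-1})$ to $(p_{k+1},p_k)$ are invertible for $k\ge K$. They converge to a matrix with two nonreal eigenvalues of modulus $\sqrt{1-\lambda}$, which in a suitable norm multiplies all lengths by this number. Hence $\limsup_k|p_k(\lambda)|^{2/k}=1-\lambda$, and so $r(\kappa)\le-\log(1-\lambda)$. Let $\lambda\downarrow1/\kappa$.
\end{proof}

By Item $(i)$, no nonnegative momentum scheme is uniformly better than another. If one of them has a smaller error at step $k$ on some problem of this family, then it has a larger error at step $k$ on another.

\section{AFBA with a prescribed momentum scheme}\label{sec4}
An exponent describes only the limit of high accuracy. In this section, we determine what a prescribed scheme can guarantee at all accuracies and all condition numbers together.

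Let $N:[2,\infty)\times\bN_+\to[1,\infty]$ be nondecreasing in both arguments. We say that a plan \emph{has complexity $N$ on $\mP$} if $\eta_k\le e^{-j}\eta_0$ for all problems in $\mP_\kappa$ and all $k\ge N(\kappa,j)$. The same definition applies to $\mQ$. The largest condition number for which the accuracy $e^{-j}$ is promised by time $t$ is
\[
\kappa_j(t):=\sup\{\kappa\ge2:N(\kappa,j)\le t\},\qquad\sup\emptyset:=0.
\]

\begin{theorem}\label{kraft}
The following statements are equivalent.
\begin{itemize}
\item[$(i)$] There is $M_0<\infty$ such that $\sum_{j=1}^\infty\sqrt{\kappa_j(t)}\le M_0t$ for all $t>0$.
\item[$(ii)$] For some $C>0$, AFBA with a prescribed momentum scheme in $[0,1)$ has complexity $CN$ on $\mP$.
\item[$(iii)$] For some $C>0$, some plan has complexity $CN$ on $\mQ$.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that Item $(i)$ holds. Put $D(0,j):=\infty$ and $D(i,j):=N(\max\{2,4^{i-1}\},j)$ for $i\ge1$. If $D(i,j)\le t$, then $2^i\le2\sqrt{\kappa_j(t)}$. Summing first over $i$ and then over $j$, we obtain \eqref{load} with $M=4M_0$. For $\kappa\ge2$ with $4^{i-1}<\kappa\le4^i$, we have $D(i,j)\le N(\kappa,j)$. Lemma~\ref{schedule} thus gives Item $(ii)$ with $C=16M_0$. Item $(ii)$ clearly implies Item $(iii)$.

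Suppose that Item $(iii)$ holds. We need only consider $t$ with $\kappa_1(t)\ge2$, so that $t\ge1$. Let $k:=\lceil Ct\rceil$. On the problem $f(x)=\frac12\lambda x^2$, $g=0$, the plan gives $x^k=p(\lambda)x^0$, where $\deg p\le k$ and $p(0)=1$. For each $j$ with $\kappa_j(t)\ge2$, we have
\[
p(\lambda(v))^2\le e^{-j}\qquad\text{for }0\le v<v_j:=\sqrt{\kappa_j(t)-1}.
\]
The numbers $v_j$ are nonincreasing, and $v_1<\infty$ because $p(0)=1$. Hence $-\log p(\lambda(v))^2\ge\#\{j:v<v_j\}$ on $[0,v_1)$. Lemma~\ref{poly} with $V=v_1$ gives $\sum_jv_j\le2\pi k$. Since $\sqrt{\kappa_j(t)}\le\sqrt2\,v_j$, Item $(i)$ holds with $M_0=2\sqrt2\,\pi(C+1)$.
\end{proof}

Thus a complexity that any prescribed method attains on quadratic problems is also attained, up to a constant factor, by AFBA on model \eqref{model}. The optimal complexity $N(\kappa,j)=j\sqrt\kappa$ satisfies only the weaker condition $\sup_jj\sqrt{\kappa_j(t)}\le t$. In this sense, the gap between prescribed and adaptive methods is the gap between the $\ell^1$ norm and the weak $\ell^1$ norm. A single target accuracy $e^{-j_0}$ causes no difficulty, in agreement with \cite{ADR}: Item $(i)$ holds for the function $N$ that equals $j_0\sqrt\kappa$ when $j\le j_0$ and is infinite otherwise.

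We now give one explicit scheme that works in all regimes. Let $h:[1,\infty)\to[1,\infty)$ be nondecreasing, and consider the condition
\begin{equation}\label{hcond}
\int_1^\infty\frac{ds}{s\,h(s)}<\infty.
\end{equation}
It holds, for example, if $h(s)=\log s\,(\log\log s)^2$ for large $s$. Define
\begin{equation}\label{Dh}
D(i,j):=2^i\,j\,h\big(\min\{2^i,j\}\big).
\end{equation}

\begin{theorem}\label{universal}
If \eqref{hcond} holds, then \eqref{Dh} satisfies \eqref{load} with a constant $M$ depending only on $h$. AFBA with the scheme generated by \eqref{Dh} then has the following properties.
\begin{itemize}
\item[$(i)$] On every problem \eqref{model}, the iterates converge to a minimizer, $\eta_k=o(1/k^2)$ and $\|x^{k+1}-x^k\|=o(1/k)$.
\item[$(ii)$] If $\eta(x)\ge\mu\dist(x,X^*)^p$ whenever $\eta(x)\le\epsilon_0$, for some $p>2$ and $\mu,\epsilon_0>0$, then $\eta_k=O(k^{-2p/(p-2)})$.
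\item[$(iii)$] It has complexity $8M\sqrt\kappa\,j\,h(\min\{\kappa,j\})$ on $\mP$.
\end{itemize}
If \eqref{hcond} fails, then there is no plan and no constant $C$ giving complexity $C\sqrt\kappa\,j\,h(\kappa)$ or $C\sqrt\kappa\,j\,h(j)$ on $\mQ$.
\end{theorem}
\begin{proof}
Consider the pairs with $D(i,j)\le t$. For fixed $i$, those with $j\ge2^i$ contribute at most $t/h(2^i)$ to the sum in \eqref{load}. For fixed $j$, those with $2^i>j$ contribute at most $2t/(jh(j))$. So we may take
\[
M:=\sum_{i=0}^\infty\frac1{h(2^i)}+2\sum_{j=1}^\infty\frac1{jh(j)},
\]
which is finite by \eqref{hcond}. If $\kappa\ge2$ and $4^{i-1}<\kappa\le4^i$, then $2^i\le\min\{\kappa,2\sqrt\kappa\}$. Item $(iii)$ now follows from Lemma~\ref{schedule}.

Let $u_i$ and $u_i^+$ be the start and the end of the block $(i,1)$. These blocks occur in increasing order of $i$, and the block $(i,1)$ ends within $c_02^i$ steps, where $c_0:=4Mh(1)$. For $c_02^i\le k<c_02^{i+1}$, Lemma~\ref{block} gives
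\begin{equation}\label{sublinear}
\max\Big\{\eta_k,\tfrac12\|x^{k+1}-x^k\|^2\Big\}\le\eta(u_i^+)\le\frac{c_0^2}{2k^2}\dist(u_i,X^*)^2.
\end{equation}
By Lemma~\ref{block}$(i)$, no iterate after $u_i$ is farther from any minimizer than $u_i$ is. Thus $\{u_i\}$ is bounded and $\eta_k\to0$. By lower semicontinuity, a cluster point of $\{u_i\}$ is a minimizer, and the same distance property shows that all iterates converge to it. Then $\dist(u_i,X^*)\to0$, and \eqref{sublinear} proves Item $(i)$.

Under the hypothesis of Item $(ii)$, Lemma~\ref{block} gives $\eta(u_i^+)\le4^{-i}(\eta(u_{i-1}^+)/\mu)^{2/p}$ for large $i$. The numbers $\xi_i:=4^{ip/(p-2)}\eta(u_i^+)$ therefore satisfy
\[
\xi_i\le4^{2/(p-2)}\mu^{-2/p}\,\xi_{i-1}^{2/p}.
\]
They are bounded because $2/p<1$. The first inequality in \eqref{sublinear} then yields Item $(ii)$.

For the last claim, a plan with complexity $C\sqrt\kappa\,j\,h(\kappa)$ on $\mQ$ has exponent $r(\kappa)=1/(C\sqrt\kappa\,h(\kappa))$ for $\kappa\ge2$, which we extend by a constant to $[1,2]$. Theorem~\ref{main}$(i)$ then implies \eqref{hcond}. For $N(\kappa,j)=\sqrt\kappa\,j\,h(j)$, we have $\sqrt{\kappa_j(t)}=t/(jh(j))$ as soon as $t\ge\sqrt2\,jh(j)$. Letting $t\to\infty$ in Theorem~\ref{kraft}$(i)$ gives $\sum_j1/(jh(j))<\infty$, which is equivalent to \eqref{hcond}.
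\end{proof}

Item $(i)$ retains the convergence of the iterates and the best FV and DCI rates obtained in \cite{LLZ}. The power of $k$ in Item $(ii)$ is optimal even when $p$ and $\mu$ are known \cite{NN,RdA}. With $j=\lceil\log(1/\varepsilon)\rceil$, Item $(iii)$ exceeds the optimal complexity by a factor only slightly larger than the \emph{minimum} of $\log\kappa$ and $\log\log(1/\varepsilon)$.

As an application, consider the smoothed hinge loss $\ell_1$-SVM model of \cite{LLZ},
\begin{equation}\label{svm}
\min_{x\in\bR^{m+1}}\ \sum_{i=1}^m\max\{1-(Bx)_i,0\}^2+\tau\sum_{i=1}^m|x_i|,
\end{equation}
where $\tau>0$ and the matrix $B$ is formed from the kernel and the labels. Here $L=2\|B\|_2^2$.

\begin{corollary}
For every data set and every starting point, the normalized problem \eqref{svm} belongs to $\mP_\kappa$ for some $\kappa\ge2$. For every such $\kappa$, the scheme of Theorem~\ref{universal} satisfies
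\[
\eta_k\le\exp\Big(1-\frac k{8M\sqrt\kappa\,h(\kappa)}\Big)\eta_0\qquad\text{for all }k\in\bN_0.
\]
\end{corollary}
\begin{proof}
The objective is convex, nonnegative, and quadratic on each of finitely many polyhedra that cover the space. It attains its minimum, since a quadratic function that is bounded below on a polyhedron attains its infimum there. For a convex piecewise quadratic function with $X^*\ne\emptyset$, the error bound of Li \cite{Li} states that $\dist(x,X^*)\le c\,(\eta(x)+\sqrt{\eta(x)})$ for some $c$ and all $x$. On the initial sublevel set, this gives $\dist(x,X^*)^2\le c^2(1+\sqrt{\eta_0})^2\eta(x)$. The rate follows from Theorem~\ref{universal}$(iii)$.
\end{proof}

\section{Exact number of revisions for quadratic models}\label{sec5}
When $\kappa$ is known, Chebyshev iteration has the optimal exponent on $\mQ_\kappa$, which is asymptotic to $4/\sqrt\kappa$. In this section, we find how many revisions are needed to retain a fraction $\gamma$ of this exponent when $\kappa$ is unknown. Define
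\[
J(\Lambda):=\Lambda\arcsin\frac1\Lambda+\arcosh\Lambda,\qquad\Lambda\ge1.
\]
We have $J(1)=\pi/2$, $J'(\Lambda)=\arcsin(1/\Lambda)$ and $J(\Lambda)=\log\Lambda+O(1)$. So for each $\gamma\in(0,1)$ there is a unique $\Lambda_\gamma>1$ with $J(\Lambda_\gamma)=\pi/(2\gamma)$.

\begin{theorem}\label{exact}
Let $\gamma\in(0,1)$ and $r(\kappa):=4\gamma/\sqrt\kappa$.
\begin{itemize}
\item[$(i)$] Every method with exponent $r$ on $\mQ$ satisfies
\[
\liminf_{\kappa\to\infty}\frac{R_\mQ(\kappa)}{\log\kappa}\ge\frac1{2\log\Lambda_\gamma}.
\]
\item[$(ii)$] For every $\Lambda\in(1,\Lambda_\gamma)$, there is a deterministic method with exponent $r$ on $\mQ$ and $R_\mQ(\kappa)\le\log\kappa/(2\log\Lambda)$ for all $\kappa\ge1$.
\end{itemize}
\end{theorem}

The plans for Item $(ii)$ mix Chebyshev polynomials with different spectral gaps.

\begin{lemma}\label{mixture}
Let $1<\Lambda<\Lambda_\gamma$, $\beta\in(0,1]$ and $\alpha:=\beta/\Lambda^2$. There is a polynomial $P$ of some degree $n\ge1$, with positive real zeros, such that $P(0)=1$, $|P|\le1$ on $[0,1]$, and
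\[
P(\lambda)^2\le\exp\big(-4\gamma n\sqrt{\min\{\lambda,\beta\}}\big)\qquad\text{for all }\lambda\in[\alpha,1].
\]
\end{lemma}
\begin{proof}
For $t\in(0,1)$, let $C_{q,t}(\lambda):=\mathsf T_q\big(\frac{1+t-2\lambda}{1-t}\big)\big/\mathsf T_q\big(\frac{1+t}{1-t}\big)$, where $\mathsf T_q$ is the Chebyshev polynomial of degree $q$. For $0\le\lambda<t$,
\[
-\frac d{d\lambda}\arcosh\frac{1+t-2\lambda}{1-t}=\frac1{\sqrt{(t-\lambda)(1-\lambda)}}\ge\frac1{\sqrt{t-\lambda}}.
\]
Since $\mathsf T_q(\cosh s)=\cosh qs$ and $|\mathsf T_q|\le1$ on $[-1,1]$, it follows that for $\lambda\in[0,1]$,
\begin{equation}\label{cheb}
|C_{q,t}(\lambda)|\le\min\big\{1,2e^{-q\phi_t(\lambda)}\big\},\qquad\phi_t(\lambda):=\int_0^{\min\{\lambda,t\}}\frac{du}{\sqrt{t-u}}.
\end{equation}

On $[\alpha,\beta)$, consider the measure
\[
d\nu(t):=\frac{\sqrt\beta\,dt}{2t\sqrt{\beta-t}}+\Lambda\arcsin\Big(\frac1\Lambda\Big)\,d\delta_\alpha(t).
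\]
The substitution $t=\beta s^2$ shows that its mass is $J(\Lambda)$. We claim that
\begin{equation}\label{abel}
\int\phi_t(\lambda)\,d\nu(t)=\pi\sqrt{\min\{\lambda,\beta\}}\qquad\text{for }\lambda\in[\alpha,1].
\end{equation}
For $\lambda\ge\beta$, we have $\phi_t(\lambda)=2\sqrt t$, and the integral equals
\[
\sqrt\beta\Big(\pi-2\arcsin\frac1\Lambda\Big)+2\sqrt\beta\arcsin\frac1\Lambda=\pi\sqrt\beta.
\]
For $\alpha\le\lambda<\beta$, Tonelli's theorem gives
\[
\int\big(\phi_t(\beta)-\phi_t(\lambda)\big)\,d\nu(t)=\int_\lambda^\beta\!\int_u^\beta\frac{\sqrt\beta\,dt\,du}{2t\sqrt{(t-u)(\beta-t)}}=\int_\lambda^\beta\frac{\pi\,du}{2\sqrt u}=\pi\big(\sqrt\beta-\sqrt\lambda\big).
\]
This proves \eqref{abel}.

We have $\pi/J(\Lambda)>2\gamma$, and $\phi_t(\lambda)$ is uniformly continuous in $(t,\lambda)$. Approximating the probability measure $\nu/J(\Lambda)$ by averages of point masses, we find $t_1,\dots,t_m\in[\alpha,\beta)$ and $\epsilon>0$ such that
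\[
\frac1m\sum_{l=1}^m\phi_{t_l}(\lambda)\ge2\gamma\sqrt{\min\{\lambda,\beta\}}+\epsilon\qquad\text{for all }\lambda\in[\alpha,1].
\]
By \eqref{cheb}, the polynomial $P:=\prod_{l=1}^mC_{q,t_l}$ has the required properties once $q\epsilon\ge\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
For Item $(i)$, fix $\delta>0$ and put $w_l:=(1+\delta)^{l-1}/\delta$ for $l\in\bN_+$. Let $W$ be an admissible set of consecutive terms, with minimum $w$ and maximum $V$. For $v\in[0,V]$,
\[
\sqrt{1+\lceil v\rceil_W^2}\le(1+\delta)^2\max\{v,w\}.
\]
Hence \eqref{adm} gives
\[
2\pi\ge\frac{4\gamma}{(1+\delta)^2}\int_0^V\frac{dv}{\max\{v,w\}\sqrt{1-v^2/V^2}}=\frac{4\gamma}{(1+\delta)^2}\,J(V/w).
\]
Thus $V/w\le\Lambda':=\Lambda_{\gamma/(1+\delta)^2}$. For large $\kappa$ with $R_\mQ(\kappa)<\infty$, apply Proposition~\ref{adversary} to all terms $w_l\le\sqrt{\kappa-1}$. We obtain
\[
\delta\sqrt{\kappa-1}\le\big((1+\delta)\Lambda'\big)^{R_\mQ(\kappa)+1}.
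\]
Item $(i)$ follows by taking logarithms and letting first $\kappa\to\infty$ and then $\delta\to0$.

For Item $(ii)$, let $\beta_s:=\Lambda^{-2s}$ for $s\in\bN_0$. Let $P_s$, of degree $n_s$, be given by Lemma~\ref{mixture} with $\beta=\beta_s$. Stage $s$ repeats a cycle of $n_s$ gradient steps whose step sizes are the reciprocals of the zeros of $P_s$. If $A$ is the Hessian, a cycle $u\mapsto u^+$ satisfies $\nabla f(u^+)=P_s(A)\nabla f(u)$. The reported point $x^k$ is the end of the last completed cycle, or $x^0$ if there is none. The method moves to stage $s+1$ when the test
\[
\|\nabla f(u^+)\|^2\le\exp\big(-4\gamma n_s\sqrt{\beta_{s+1}}\big)\|\nabla f(u)\|^2
\]
fails. The gradient at $u^+$ is the next residual in either case.

Consider a problem in $\mQ_\kappa$, and let $S:=\lfloor\log\kappa/(2\log\Lambda)\rfloor$, so that $\beta_{S+1}<1/\kappa\le\beta_S$. By Lemma~\ref{mixture}, each cycle of stage $S$ multiplies $\|\nabla f\|^2$ by at most $e^{-r(\kappa)n_S}$ and passes the test. So there are at most $S$ revisions.

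A cycle of a stage $s<S$ that passes the test multiplies $\|\nabla f\|^2$ by at most $e^{-r(\kappa)n_s}$, because $\beta_{s+1}\ge1/\kappa$. Each stage has at most one cycle that fails, and that cycle does not increase $\|\nabla f\|$. Among the first $k$ steps, at most $2(n_0+\dots+n_S)$ belong to failed or incomplete cycles. Since $\frac12\|\nabla f\|^2\le\eta\le\frac\kappa2\|\nabla f\|^2$ on $\mQ_\kappa$, the bound \eqref{exponent} holds on this class.
\end{proof}

For example, $\Lambda_{1/2}^2\approx18.3$. Keeping half of the Chebyshev exponent therefore costs asymptotically one revision for each factor of about $18.3$ in the condition number. For the exponent in Theorem~\ref{exact}, we have $I_r(\kappa)=4\gamma\log\kappa$, and $8\gamma\log\Lambda_\gamma\to4\pi$ as $\gamma\to0$. Hence $4\pi$ cannot be replaced by a smaller constant in Theorem~\ref{main}$(i)$.

\section{Conclusion}\label{sec6}
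When the condition number is unknown, the integral $\int_1^\kappa r(s)s^{-1/2}\,ds$ measures how often a span method has to change its coefficients in order to converge with exponent $r$. AFBA with momentum in $[0,1)$ meets this bound, up to constant factors, on the two-term model. Prescribed momentum schemes attain exactly the exponents for which the integral converges, and their complexities are described by one summability condition. The GN schemes have exponent $O(1/\kappa)$, whereas a prescribed interleaving of GN blocks comes within a nearly logarithmic factor of the optimal exponent and keeps the $o(1/k^2)$ FV rate.

The lower bound counts revisions over an infinite run, and it assumes that the guarantee holds at every accuracy and in every dimension. The constants in our constructions for model \eqref{model} have not been optimized. The analogue of the exact constant in Theorem~\ref{exact} for that model remains open.

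\end{document}
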